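# How the Error of SGD Depends on Its Step-Size: A Two-Run Lyapunov Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounds for Stochastic Gradient Descent (SGD) describe the worst problem at each step-size, and recent bias-optimal ones blow up in the middle of the admissible range. We ask instead which error-versus-step-size curves a single smooth convex problem can produce. By running SGD twice on the same samples, we find a monotonicity formula valid for every sample sequence and all step-sizes $\gamma\le 2/L$. It implies that the average function gap $\Delta_T$ satisfies
$$\Delta_T'(\gamma)\le \frac{\big(\sigma_*+\sqrt{2L\Delta_T(\gamma)}\big)^2}{2-\gamma L}$$
for every horizon and every starting point, where $\sigma_*^2$ is the gradient variance at the solution. We prove that this inequality is sharp at every step-size, error level and noise level. For small step-sizes, we characterize the possible long-run curves completely: they are the nonnegative functions that vanish at zero and have slope at most $\sigma_*^2/2$.

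**Keywords.** Stochastic Gradient Descent, Step-Size Sensitivity, Lyapunov Analysis, Noise Floor.

## 1 Introduction

Let $f_1,\dots,f_n\colon\mathbb R^d\to\mathbb R$ be convex with $L$-Lipschitz gradients, and suppose that
$$\min_{x\in\mathbb R^d} f(x),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{Finite-Sum}$$
has a solution $x_*$. Starting from a deterministic $x_0$, SGD (Robbins and Monro, 1951) draws independent uniform indices $i_t$ and iterates
$$x_{t+1}=x_t-\gamma\nabla f_{i_t}(x_t). \tag{SGD}$$
We measure a run by its average gap, and the noise by the solution variance:
$$\Delta_T(\gamma)=\frac1T\sum_{t=0}^{T-1}\mathbb E[f(x_t)-\min f],\qquad \sigma_*^2=\frac1n\sum_{i=1}^n\|\nabla f_i(x_*)\|^2 .$$

**Complexity of SGD.** Following Bach and Moulines (2011), many analyses use no information on the noise other than $\sigma_*$. Cortild (2025) and Cortild et al. (2026) bound $\Delta_T$ in this way for all $\gamma L\in(0,2)$. For $\gamma L<1$, their result gives
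$$\Delta_T(\gamma)\le\frac{\|x_0-x_*\|^2}{2\gamma T}+\frac{\gamma\sigma_*^2}{2(1-\gamma L)}. \tag{1}$$
The variance term that accompanies their optimal bias term has a spike: it diverges at $\gamma L=1$ and is finite on both sides.

**Dependence on the step-size.** The worst problem may change with $\gamma$, whereas someone tuning SGD holds the problem fixed. This leads to our question:

> *Which curves $\gamma\mapsto\Delta_T(\gamma)$ can one problem produce? In particular, can the actual error have a spike?*

Existing results do not settle this. Schaipp et al. (2026) study step-size sensitivity through upper bounds, and observe experimentally that these track the true loss. Grimmer and Shen (2026) compute exact worst cases under bounded variance, again taking the worst problem for each schedule. Dieuleveut et al. (2020) do fix the problem, but expand its stationary behavior as $\gamma\to0$ under strong convexity and higher-order smoothness. We know of no earlier inequality between the actual errors at two step-sizes on a general smooth convex problem.

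**Our contribution.**

1. The cumulative value of $f_{i_t}(x_t)-\frac\gamma2\|\nabla f_{i_t}(x_t)\|^2$ is nonincreasing in $\gamma\in[0,2/L]$, along every sample sequence (Theorem 2.3).
2. The slope of $\Delta_T$ obeys the inequality in the abstract, which involves neither $T$, $x_0$ nor the dimension (Theorem 2.5). Upward spikes are therefore impossible. When $\sigma_*=0$, the function $(2-\gamma L)^2\Delta_T(\gamma)$ is nonincreasing.
3. These statements are sharp on the whole range $\gamma L\in(0,2)$. Locally, our inequalities are the only constraints on the error and the gradient size (Theorem 4.1).
4. For small step-sizes, we determine all possible long-run error curves, up to uniform approximation (Theorem 3.4).

**The strategy.** The energy of Cortild (2025) adds a squared distance to $x_*$, a cumulated function gap and a negative cumulated variance. We regard $x_*$ as a run of SGD with step-size zero, and replace it by a run $(y_t)$ with an arbitrary step-size $\eta$ and the same indices. With $g_t=\nabla f_{i_t}(x_t)$ and $h_t=\nabla f_{i_t}(y_t)$, our energy is
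$$E_t=\|x_t-y_t\|^2+2(\gamma-\eta)\sum_{k<t}\big(f_{i_k}(x_k)-f_{i_k}(y_k)\big)-(\gamma-\eta)\sum_{k<t}\big(\gamma\|g_k\|^2-\eta\|h_k\|^2\big). \tag{Lyapunov}$$
For the converse results, we build problems that have explicit approximate runs. The same two-run comparison then forces the true runs to have nearly the same error.

Sections 2 and 3 treat finite horizons and the long run. Section 4 states the sharpness results, and Sections 5 and 6 give extensions. The longer proofs are in the appendices.

## 2 Finite-Horizon Setting

**Assumption 2.1** (Convexity and smoothness)**.** *Every $f_i$ is convex and $L$-smooth, with $L>0$, and $\operatorname{argmin}f\neq\emptyset$.*

Each $f_i$ then satisfies (Taylor et al., 2017, Theorem 4)
$$f_i(y)\ge f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac1{2L}\|\nabla f_i(x)-\nabla f_i(y)\|^2. \tag{2}$$
Define the gradient size $G_T\geq 0$ and the slack $S_T$ of a run by
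$$G_T(\gamma)^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f_{i_t}(x_t)\|^2,\qquad S_T(\gamma)=\frac\gamma2G_T(\gamma)^2-\Delta_T(\gamma).$$
Averaging (2) at $(x,y)=(x_*,x_t)$ and using Minkowski's inequality gives the usual variance transfer:
$$\big(G_T(\gamma)-\sigma_*\big)^2\le 2L\,\Delta_T(\gamma). \tag{3}$$
We also set
$$c(\gamma,\eta)=\frac{\gamma+\eta}{L}-\gamma\eta=\frac{\gamma(2-\eta L)+\eta(2-\gamma L)}{2L},$$
which is nonnegative for $\gamma,\eta\in[0,2/L]$.

**Lemma 2.2** (Lyapunov decrease)**.** *Let Assumption 2.1 hold and let $\gamma,\eta\ge0$. For all starting points and all index sequences,*
$$E_{t+1}\le E_t-c(\gamma,\eta)\|g_t-h_t\|^2 .$$

*Proof.* Expanding the square,
$$\|x_{t+1}-y_{t+1}\|^2-\|x_t-y_t\|^2=2\gamma\langle g_t,y_t-x_t\rangle+2\eta\langle h_t,x_t-y_t\rangle+\|\gamma g_t-\eta h_t\|^2 .$$
Bounding both inner products by (2) gives
$$\begin{aligned}&\|x_{t+1}-y_{t+1}\|^2-\|x_t-y_t\|^2+2(\gamma-\eta)\big(f_{i_t}(x_t)-f_{i_t}(y_t)\big)\\&\qquad\le\|\gamma g_t-\eta h_t\|^2-\frac{\gamma+\eta}L\|g_t-h_t\|^2 .\end{aligned} \tag{4}$$
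It remains to use the identity $\|\gamma g-\eta h\|^2=(\gamma-\eta)(\gamma\|g\|^2-\eta\|h\|^2)+\gamma\eta\|g-h\|^2$. □

**Theorem 2.3** (Monotonicity formula)**.** *Let Assumption 2.1 hold. For every $x_0$, every $T\geq1$ and every index sequence, the function*
$$\gamma\mapsto\sum_{t=0}^{T-1}\Big(f_{i_t}(x_t)-\frac\gamma2\|\nabla f_{i_t}(x_t)\|^2\Big)$$
*is nonincreasing on $[0,2/L]$. Moreover, for all $\gamma,\eta\in[0,2/L]$,*
$$2(\gamma-\eta)\big(S_T(\gamma)-S_T(\eta)\big)\ge c(\gamma,\eta)\big(G_T(\gamma)-G_T(\eta)\big)^2. \tag{5}$$

*Proof.* Take $y_0=x_0$, so that $E_0=0$. Lemma 2.2 gives $E_T\le-c(\gamma,\eta)\sum_{t<T}\|g_t-h_t\|^2$. Dropping $\|x_T-y_T\|^2$ from $E_T$ proves the first claim. For (5), take expectations, divide by $T$, and apply the reverse triangle inequality in $L^2$. □

The threshold $2/L$ in the first claim is exact. Take $d=1$, $x_0=0$ and $T=2$, and sample first $x\mapsto x$ and then $x\mapsto x+\frac L2(x+\gamma_0)^2$. The derivative of the sum at $\gamma_0$ is $\gamma_0L-2$.

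**Theorem 2.4** (Comparison of two step-sizes)**.** *Let Assumption 2.1 hold, and let $0\le\eta<\gamma$ satisfy $\gamma^2L<\gamma+\eta$. If the runs with step-sizes $\gamma$ and $\eta$ start at $x_0$ and $y_0$ respectively, then*
$$\Delta_T(\gamma)\le\Delta_T(\eta)+\frac{\|x_0-y_0\|^2}{2(\gamma-\eta)T}+\frac{\gamma^2-\eta^2}{2(\gamma+\eta-\gamma^2L)}\Big(\sigma_*+\sqrt{2L\Delta_T(\eta)}\Big)^2 .$$

*Proof.* Let $\rho=\gamma^2L/(\gamma+\eta)\in(0,1)$. Since $\gamma g_t-\eta h_t=(\gamma-\eta)h_t+\gamma(g_t-h_t)$, Young's inequality gives
$$\|\gamma g_t-\eta h_t\|^2\le\frac{(\gamma-\eta)^2}{1-\rho}\|h_t\|^2+\frac{\gamma+\eta}L\|g_t-h_t\|^2 .$$
Insert this in (4), sum over $t$, take expectations and divide by $2(\gamma-\eta)T$. Finally, bound $G_T(\eta)$ by (3). □

From now on, all runs share the same starting point.

**Theorem 2.5** (Slope of the error)**.** *Let Assumption 2.1 hold. For every $x_0$ and $T\geq1$, the function $\Delta_T$ is locally Lipschitz. At every $\gamma\in(0,2/L)$ where it is differentiable,*
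$$\Delta_T'(\gamma)\le\frac{\big(\sigma_*+\sqrt{2L\Delta_T(\gamma)}\big)^2}{2-\gamma L}. \tag{6}$$

*Proof.* The function $\Delta_T$ is a finite average of compositions of locally Lipschitz maps. Apply Theorem 2.4 with $y_0=x_0$, divide by $\gamma-\eta$, and let $\eta\uparrow\gamma$. □

**Corollary 2.6** (Interpolation)**.** *If moreover $\sigma_*=0$, then $(2-\gamma L)^2\Delta_T(\gamma)$ is nonincreasing on $[0,2/L]$. In particular, $\Delta_T(1/L)\le4\Delta_T(\eta)$ for every $\eta\in[0,1/L]$.*

*Proof.* By (6), the derivative of this product is nonpositive almost everywhere. □

With or without interpolation, little is lost by rounding a step-size up to a grid that depends only on $L$ and a tolerance.

**Corollary 2.7** (Grid search)**.** *Let Assumption 2.1 hold, let $\varepsilon\in(0,\frac14]$, and set $\gamma_k=\frac2L\cdot\frac{(1+\varepsilon)^k}{1+(1+\varepsilon)^k}$ for $k\in\mathbb Z$. If $\eta L\in(0,2)$ and $\gamma_k$ is the smallest grid point with $\gamma_k\ge\eta$, then*
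$$\Delta_T(\gamma_k)\le(1+3\varepsilon\eta L)\,\Delta_T(\eta)+\tfrac32\,\varepsilon\eta\sigma_*^2 .$$

*Proof.* Let $\Lambda=\sigma_*^2+2L\Delta_T$. By (6), $\Lambda'\le4L\Lambda/(2-\gamma L)$, so $(2-\gamma L)^4\Lambda$ is nonincreasing. Write $\eta L=2s/(1+s)$. Then $(1+\varepsilon)^k\le(1+\varepsilon)s$, and
$$\frac{2-\eta L}{2-\gamma_kL}=\frac{1+(1+\varepsilon)^k}{1+s}\le1+\frac{\varepsilon\eta L}2 .$$
Since $(1+z)^4\le1+6z$ on $[0,\frac14]$, we obtain $\Lambda(\gamma_k)\le(1+3\varepsilon\eta L)\Lambda(\eta)$. □

**Comparison to Cortild (2025).** Theorem 2.4 with $\eta=0$ and $y_0=x_*$ is exactly (1). The singularity of (1) at $\gamma L=1$ is thus one end of the curve $\gamma^2L=\gamma+\eta$. Along this curve, the singularity moves to $\gamma L=2$ as the two step-sizes approach each other. This explains why (6) is regular at $\gamma L=1$.

**Comparison to Schaipp et al. (2026).** The summand in Theorem 2.3 is the loss minus their *stability index*. They compare its cumulative value with the loss at a fixed point, whereas we compare its values along two runs.

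**Comparison to online learning and stability.** For linear losses, the first claim of Theorem 2.3 follows from a closed formula, see Streeter and McMahan (2012, Lemma 2). For exponential weights, the mix loss is monotone in the learning rate, and Koolen et al. (2014) use this to justify a grid. In both cases, the feedback does not depend on the learning rate. The case $\eta=\gamma$ of Lemma 2.2 is the standard coupling of Hardt et al. (2016), also used by Schliserman and Koren (2026). Distances between deterministic proximal sequences with different step-sizes were estimated by Kobayashi (1975).

## 3 Stationary Setting

**Assumption 3.1** (Bounded solutions)**.** *Assumption 2.1 holds and $\operatorname{argmin}f$ is bounded.*

Without strong convexity, SGD may have several invariant laws; see Hermer et al. (2023) for the general theory of such chains. The long-run error is nevertheless well defined, as we prove in Appendix C.

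**Proposition 3.2** (Noise floor)**.** *Let Assumption 3.1 hold and let $\gamma L\in(0,2)$. Then $\sup_t\mathbb E\|x_t\|^2<\infty$, and SGD has an invariant law $\pi$ with finite second moment. The numbers*
$$\Phi(\gamma)=\int(f-\min f)\,d\pi,\qquad G(\gamma)=\Big(\frac1n\sum_i\int\|\nabla f_i\|^2\,d\pi\Big)^{1/2}$$
*do not depend on the choice of such a law. They are continuous in $\gamma$, and for every $x_0$ we have $\Delta_T\to\Phi$ and $G_T\to G$ locally uniformly on $(0,2/L)$.*

We call $\Phi$ the *noise floor*. The gap $f(x)-\min f$ is a Bregman divergence between $x$ and $x_*$. Exchanging the two arguments gives the *reversed gap*
$$D(x)=\min f-f(x)-\langle\nabla f(x),x_*-x\rangle\ge0 .$$
Measured by $D$, a smaller step-size never leaves SGD farther from the solution.

**Theorem 3.3** (The reversed gap is monotone)**.** *Let Assumption 3.1 hold and set $S(\gamma)=\frac\gamma2G(\gamma)^2-\Phi(\gamma)$. Then $S(\gamma)=\int D\,d\pi$, the function $S$ is nondecreasing on $(0,2/L)$, and*
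$$(G-\sigma_*)^2\le2L\min\{\Phi,S\}. \tag{7}$$

*Proof.* Stationarity of $\mathbb E\|x_t-x_*\|^2$ gives $2\int\langle\nabla f(x),x-x_*\rangle\,d\pi=\gamma G^2$, which is the first claim. Monotonicity follows from (5) as $T\to\infty$. For (7), integrate (2) at the pairs $(x_*,x)$ and $(x,x_*)$, and use Minkowski's inequality. □

If $f$ is quadratic, then $D=f-\min f$. The floor itself is then nondecreasing, even if the $f_i$ are not quadratic.

In general, $\Phi$ equals $\gamma G^2/2$ minus a nondecreasing function. The next theorem shows that, for small step-sizes, nothing more can be said.

**Theorem 3.4** (Characterization of noise floors)**.** *Let $\sigma,b>0$ and let $\varphi\colon[0,b]\to\mathbb R$ be continuous. The following are equivalent.*

1. *For every $L\in(0,2/b)$ and every $\varepsilon>0$, some problem satisfying Assumption 3.1 with constant $L$ has $\sigma_*=\sigma$ and $|\Phi-\varphi|\le\varepsilon$ on $(0,b]$.*
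2. *We have $\varphi(0)=0$, $\varphi\ge0$, and $\varphi(\gamma)-\varphi(\eta)\le\frac{\sigma^2}2(\gamma-\eta)$ whenever $\eta\le\gamma$.*

The proof is in Appendix B.3. A floor can thus have any number of local minima and arbitrarily steep drops, although it can only climb slowly.

The basic building block is easy to describe. Let $A_k(x)$ be the mean of the $k$ largest absolute entries of $x\in\mathbb R^{N^3}$. Smooth the function $\max\{A_{N^2}(x),A_N(x)-\gamma_0/2\}$, and take a random signed basis vector as the noise. As $N\to\infty$, the floor tends to $\gamma/2$ for $\gamma<\gamma_0$ and to $(\gamma-\gamma_0)/2$ for $\gamma>\gamma_0$.

**Remark 3.5** (Diffusion models)**.** SGD is often modeled by a diffusion with constant noise covariance $\Sigma$ (Mandt et al., 2017). After a change of time, this reads $dY^\gamma=-\gamma^{-1}\nabla f(Y^\gamma)\,dt+\Sigma^{1/2}dW$. For $\eta<\gamma$, with the same starting point and the same $W$, convexity gives
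$$\frac12\frac d{dt}\|Y^\eta-Y^\gamma\|^2\le\Big(\frac1\eta-\frac1\gamma\Big)\big(f(Y^\gamma)-f(Y^\eta)\big).$$
Hence $\int_0^tf(Y^\eta)\le\int_0^tf(Y^\gamma)$, and the model always predicts a nondecreasing floor. By Theorem 3.4, this prediction can fail however small $\gamma L$ is.

## 4 Sharpness through Explicit Constructions

We now return to a fixed $L$ and the whole range of step-sizes. The infinitesimal form of (5) is
$$S_T'\ge\frac{\gamma(2-\gamma L)}{2L}\,(G_T')^2 .$$
Up to the distinction between strict and weak inequalities, this and (3) are the only local constraints. For floors, (3) is replaced by (7). The proofs are in Appendix B.

**Theorem 4.1** (Local characterization)**.** *Let $\sigma\ge0$ and $\gamma_0L\in(0,2)$. Let $\varphi$ and $r$ be $C^1$ near $\gamma_0$, and set $s=\frac\gamma2r^2-\varphi$. Assume that, at $\gamma_0$,*
$$r>0,\qquad(r-\sigma)^2<2L\varphi,\qquad s'>\frac{\gamma(2-\gamma L)}{2L}(r')^2 .$$
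*Then, on a neighborhood of $\gamma_0$, the pair $(\varphi,r)$ is a uniform limit of pairs $(\Delta_T,G_T)$ of problems satisfying Assumption 2.1 with $\sigma_*=\sigma$.*

*If also $(r-\sigma)^2<2Ls$ at $\gamma_0$, it is a uniform limit of pairs $(\Phi,G)$ of problems satisfying Assumption 3.1 with $\sigma_*=\sigma$.*

Along these limits, the dimension, the number of functions and the horizon may grow.

**Corollary 4.2** (Sharpness of the slope)**.** *Let $\sigma\ge0$, $F>0$ and $\gamma_0L\in(0,2)$, and let $a$ be any real number with*
$$a<\frac{(\sigma+\sqrt{2LF})^2}{2-\gamma_0L}.$$
*Near $\gamma_0$, the function $F+a(\gamma-\gamma_0)$ is a uniform limit of curves $\Delta_T$ with $\sigma_*=\sigma$.*

*Proof.* Choose $r_0\in(\sigma,\sigma+\sqrt{2LF})$ with $a<r_0^2/(2-\gamma_0L)$. Let $r$ be affine, with value $r_0$ and slope $Lr_0/(2-\gamma_0L)$ at $\gamma_0$. At that point,
$$s'-\frac{\gamma(2-\gamma L)}{2L}(r')^2=\frac{r_0^2}{2-\gamma_0L}-a>0,$$
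so Theorem 4.1 applies. □

The right-hand side of (6) is therefore the smallest continuous function of $(\gamma,\sigma_*,\Delta_T)$ that bounds the slope from above. No such function bounds it from below. Under interpolation, one family of problems is extremal at all step-sizes at once.

**Theorem 4.3** (Sharpness under interpolation)**.** *On every compact subinterval of $(0,2/L)$, the function $(2-\gamma L)^{-2}$ is a uniform limit of curves $\Delta_T$ with $\sigma_*=0$. In particular, the exponent $2$ and the factor $4$ in Corollary 2.6 are optimal.*

## 5 Extensions of SGD

Lemma 2.2 only requires that both runs see the same convex $L$-smooth function at each step. The first claim of Theorem 2.3 therefore also covers mini-batching, shuffling and non-uniform sampling, with $L$ a smoothness constant of the sampled functions.

It also covers schedules $\gamma\lambda_t$, where $\lambda_t\in(0,1]$ is a fixed shape and $\gamma$ is tuned: replace $f_{i_t}$ by $\lambda_tf_{i_t}$. Since $\lambda_t^2\le\lambda_t$, the proof of Theorem 2.5 then gives (6) for the weighted gap $\sum_t\lambda_t\mathbb E[f(x_t)-\min f]\big/\sum_t\lambda_t$.

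## 6 Stochastic Proximal Algorithm

Let the $f_i$ be merely proper, convex and lower semicontinuous, and consider $x_{t+1}=\operatorname{prox}_{\gamma f_{i_t}}(x_t)$. Cortild (2025, Section 8) measures this method by $F^\gamma=\frac1n\sum_if_i^\gamma$, where $f_i^\gamma(x)=\min_z f_i(z)+\frac1{2\gamma}\|z-x\|^2$. For this quantity, monotonicity needs no correction term.

**Theorem 6.1** (Proximal monotonicity formula)**.** *For every $x_0$, every $T\geq1$ and every index sequence, $\sum_{t<T}f_{i_t}^\gamma(x_t)$ is nonincreasing in $\gamma\in(0,\infty)$. Consequently, so is $\sum_{t<T}\mathbb E[F^\gamma(x_t)]$.*

*Proof.* Write $x_{t+1}=x_t-\gamma g$ and $y_{t+1}=y_t-\eta h$, with $g\in\partial f_{i_t}(x_{t+1})$ and $h\in\partial f_{i_t}(y_{t+1})$. Then $f^\gamma_{i_t}(x_t)=f_{i_t}(x_{t+1})+\frac\gamma2\|g\|^2$, and likewise for $y_t$. The two subgradient inequalities and the identity in the proof of Lemma 2.2 give
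$$\begin{aligned}\|x_t-y_t\|^2-\|x_{t+1}-y_{t+1}\|^2&=2\langle\gamma g-\eta h,x_{t+1}-y_{t+1}\rangle+\|\gamma g-\eta h\|^2\\&\ge2(\gamma-\eta)\big(f_{i_t}^\gamma(x_t)-f_{i_t}^\eta(y_t)\big).\end{aligned}$$
Sum over $t$ with $y_0=x_0$. □

If the $f_i$ share a minimizer, then $\min F^\gamma=\min f$. A larger step-size then never increases the average regularized gap.

## 7 Conclusion and Perspectives

On a fixed smooth convex problem, the error of SGD can fall abruptly as the step-size grows, but it can rise no faster than the sharp rate (6). Three questions remain open.

- Theorem 3.4 is a global characterization only as $\gamma L\to0$, while Theorem 4.1 covers all step-sizes only locally. What is the global characterization for fixed $L$?
- Our examples need large $n$ and $d$. Which further constraints appear when one of these is fixed?
- Our results concern the average gap. Does a similar law hold for the gap at the averaged iterate, or at the last iterate of a finite run?

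## A Reduction to a System of Inequalities

Fix $L>0$, $\sigma\ge0$ and an integer $K\geq0$. For probability vectors $m,m'$ on $\{0,\dots,K\}$, let
$$\theta(m,m')=\sum_{j>l}m_jm'_l+\frac12\sum_jm_jm'_j,$$
so that $\theta(m,m')+\theta(m',m)=1$.

We will use the rescaling $f_i\mapsto\lambda^2f_i(\cdot/\lambda)$. It preserves $L$, multiplies $\sigma_*$ and $G$ by $\lambda$, and multiplies $\Phi$ and $S$ by $\lambda^2$.

**Theorem A.1** (Sufficient conditions for realizing a curve)**.** *Let $J\subset(0,2/L)$ be a finite union of compact intervals, and let $I$ be a compact subset of its interior. Let $\varphi_\gamma\in\mathbb R$, $r_\gamma>0$ and probability vectors $m_\gamma$ depend continuously on $\gamma\in J$. Set $s_\gamma=\frac\gamma2r_\gamma^2-\varphi_\gamma$, and consider the following conditions, for all $\gamma,\eta\in J$:*

1. $\varphi_\eta+s_\gamma\ge\eta\, r_\gamma r_\eta\,\theta(m_\gamma,m_\eta)+\frac1{2L}(r_\gamma-r_\eta)^2$,
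2. $\varphi_\gamma\ge\frac1{2L}(r_\gamma-\sigma)^2$,
3. $s_\gamma\ge\frac1{2L}(r_\gamma-\sigma)^2$.

*(a) Under Conditions 1 and 2, $(\varphi,r)$ is a uniform limit on $I$ of pairs $(\Delta_T,G_T)$ of problems satisfying Assumption 2.1 with $\sigma_*=\sigma$.*

*(b) Under all three conditions, $(\varphi,r)$ is a uniform limit on $I$ of pairs $(\Phi,G)$ of problems satisfying Assumption 3.1 with $\sigma_*=\sigma$. If $r\equiv\sigma$, then in addition $G\to\sigma$ uniformly on $(0,2/L)$.*

The functions below are smoothed maxima, as in smooth convex interpolation (Taylor et al., 2017), built from sorted $\ell_1$ norms (Bogdan et al., 2015). Testing a trajectory through convexity inequalities is in the spirit of Brezis and Ekeland (1976), and Step 4 ends with the trick of Minty (1962).

*Proof.* Let $N$ be a large integer. Constants $C$ do not depend on $N$, and $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, uniformly in all other variables.

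**Step 1: the problem.** Set $\tau_j=N^{K+1-j}$ for $0\le j\le K$, and let $\tau=\tau_0$ and $d=N\tau$. The index set is $U=\{\pm e_1,\dots,\pm e_d\}\subset\mathbb R^d$, the signed standard basis. For $\beta\in J$ and $k\ge1$, define
$$w_k^\beta=\sum_{j=0}^K\frac{m_{\beta,j}}{\tau_j}\mathbf 1_{\{k\le\tau_j\}},\qquad v_k^\beta=\sum_{l\ge k}w_l^\beta .$$
Both sequences are nonincreasing. We have $v^\beta_1=1$, $v^\beta_{\tau+1}=0$ and $\sum_k(w^\beta_k)^2\le1/N$. Moreover,
$$\sum_kw_k^\beta v_k^\eta=\theta(m_\beta,m_\eta)+o(1). \tag{8}$$
By bilinearity, it suffices to check (8) for Dirac masses at $j$ and $l$. The sum is then $1-\frac{\tau_j-1}{2\tau_l}$ if $j\ge l$, and $\frac{\tau_l+1}{2\tau_j}$ if $j<l$.

Let $|x|_{(k)}$ be the $k$-th largest absolute entry of $x$, and let $P_\beta(x)=\sum_{k\le\tau}w_k^\beta|x|_{(k)}$. Equivalently, $P_\beta(x)$ is the maximum of $\sum_kw_k^\beta\langle a_k,x\rangle$ over pairwise orthogonal $a_1,\dots,a_\tau\in U\cup\{0\}$. Thus $P_\beta$ is a norm, and $P_\beta\le N^{-1/2}\|\cdot\|$. For $u\in U$, define
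$$\chi_u(x)=\max_{\beta\in J}\Big\{r_\beta\big(\langle u,x\rangle+P_\beta(x)\big)-s_\beta+\frac{r_\beta^2}{2L}\Big\},\qquad\psi_u(x)=\max\Big\{\sigma\langle u,x\rangle+\frac{\sigma^2}{2L},\ \chi_u(x)\Big\},$$
$$f_u(x)=\min_z\ \psi_u(z)+\frac L2\|z-x\|^2,\qquad f=\frac1{2d}\sum_{u\in U}f_u .$$
The function $\psi_u$ is convex and $C$-Lipschitz, so its Moreau envelope $f_u$ is convex and $L$-smooth. With $g=\nabla f_u(x)$, we have
$$g\in\partial\psi_u(x-g/L),\qquad\|g\|\le C,\qquad f_u(x)=\psi_u(x-g/L)+\frac{\|g\|^2}{2L}. \tag{9}$$

**Step 2: two inequalities.** Fix $\eta\in J$ and a vector $p$ with $\langle p,\cdot\rangle\le P_\eta$, so that $\|p\|\le N^{-1/2}$. Let $h=r_\eta(u+p)$. Then $\|h\|^2=r_\eta^2+o(1)$ and $\psi_u\ge\langle h,\cdot\rangle-s_\eta+r_\eta^2/(2L)$. Inserting this lower bound in (9) gives, for every $x$,
$$\langle h,x\rangle\le f_u(x)+s_\eta-\frac1{2L}\|g-h\|^2+o(1). \tag{10}$$
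Averaging over $u$ and maximizing over $p$ shows that $f\ge r_\eta P_\eta-C$. Hence Assumption 3.1 holds.

Next, let $y$ satisfy $|y|_{(k)}\le\eta r_\eta v_k^\eta$ for all $k$. The subgradient inequality from (9), evaluated at $y-h/L$, reads
$$f_u(x)+\langle g,y-x\rangle+\frac1{2L}\|g-h\|^2\le\psi_u(y-h/L)+\frac{\|h\|^2}{2L}.$$
On the right, replacing $h$ by $r_\eta u$ costs $o(1)$, and so does replacing $P_\beta(y-r_\eta u/L)$ by $P_\beta(y)$. Up to $o(1)$, the right-hand side is therefore the largest of the numbers
$$\sigma\langle u,y\rangle+\frac{(r_\eta-\sigma)^2}{2L}\qquad\text{and}\qquad r_\beta\langle u,y\rangle+r_\beta P_\beta(y)-s_\beta+\frac{(r_\beta-r_\eta)^2}{2L},\quad\beta\in J .$$
By (8), $P_\beta(y)\le\eta r_\eta\theta(m_\beta,m_\eta)+o(1)$. Conditions 1 and 2 now give
$$\langle g,y-x\rangle\le\varphi_\eta-f_u(x)-\frac1{2L}\|g-h\|^2+C|\langle u,y\rangle|+o(1). \tag{11}$$

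**Step 3: an approximate run with step-size $\eta$.** Let $(u_t)_{t\in\mathbb Z}$ be independent and uniform on $U$. Set $\tilde u_t=u_t$ if $u_t$ is orthogonal to $u_{t-1},\dots,u_{t-\tau}$, and $\tilde u_t=0$ otherwise. Then $\tilde u_{t-1},\dots,\tilde u_{t-\tau}$ are pairwise orthogonal. Define
$$y_t=-\eta r_\eta\sum_{k=1}^\tau v_k^\eta\tilde u_{t-k},\qquad p_t=-\sum_{k=1}^\tau w_k^\eta\tilde u_{t-k},$$
$$h_t=r_\eta(u_t+p_t),\qquad\xi_t=r_\eta(\tilde u_t-u_t).$$
Since $v^\eta_1=1$ and $v^\eta_k-v^\eta_{k+1}=w^\eta_k$, we have
$$y_{t+1}=y_t-\eta(h_t+\xi_t).$$
The vectors $p_t$ and $y_t$ satisfy the requirements of Step 2. The error $\xi_t$ has mean zero given $(u_k)_{k<t}$, by the symmetry $u_t\mapsto-u_t$. Finally, $\tau/d=1/N$ gives $\mathbb E\|\xi_t\|\le C/N$ and $\mathbb E|\langle u_t,y_t\rangle|\le C/N$.

**Step 4: comparison with the true run.** Let $(x_t)$ be SGD with step-size $\gamma\in J$, started at $0$ and driven by $(u_t)_{t\geq0}$. With $g_t=\nabla f_{u_t}(x_t)$,
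$$\langle x_t,y_t\rangle-\langle x_{t+1},y_{t+1}\rangle=\gamma\langle g_t,y_t\rangle+\eta\langle h_t+\xi_t,x_t\rangle-\gamma\eta\langle g_t,h_t+\xi_t\rangle .$$
Take expectations, average over $t<T$, and let $T\to\infty$ with $N$ fixed. We use the following facts.

- The left-hand side telescopes, and its average tends to zero by Proposition 3.2.
- We have $\mathbb E\langle\xi_t,x_t\rangle=0$ and $\mathbb E\langle g_t,\xi_t\rangle=o(1)$.
- The average of $\mathbb Ef_{u_t}(x_t)$ tends to $\ell(\gamma):=\Phi(\gamma)+\min f$.
- The average of $\mathbb E\langle g_t,x_t\rangle$ tends to $\frac\gamma2G(\gamma)^2$, by telescoping $\mathbb E\|x_t\|^2$.
- We have $2\langle g_t,h_t\rangle=\|g_t\|^2+r_\eta^2-\|g_t-h_t\|^2+o(1)$.
- The lower limit of the average of $\mathbb E\|g_t-h_t\|^2$ is at least $(G(\gamma)-r_\eta)^2-o(1)$, by the reverse triangle inequality.

Write $\tilde S(\gamma)=\frac\gamma2G(\gamma)^2-\ell(\gamma)$. Together with (10) and (11), these facts give
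$$0\le\gamma(\varphi_\eta+\tilde S)+\eta(\ell+s_\eta)-\frac{\gamma\eta}2(G^2+r_\eta^2)-\frac{c(\gamma,\eta)}2(G-r_\eta)^2+o(1).$$
Substituting $\frac\gamma2G^2=\ell+\tilde S$ and $\frac\eta2r_\eta^2=\varphi_\eta+s_\eta$, we obtain, uniformly in $\gamma,\eta\in J$,
$$2(\gamma-\eta)\big(\tilde S(\gamma)-s_\eta\big)\ge c(\gamma,\eta)\big(G(\gamma)-r_\eta\big)^2-o(1).$$
Taking $\eta=\gamma$ shows that $G\to r$ uniformly on $J$. For $\gamma\in I$ and a small fixed $\delta>0$, taking $\eta=\gamma\pm\delta$ gives
$$s_{\gamma-\delta}-o(1)/\delta\le\tilde S(\gamma)\le s_{\gamma+\delta}+o(1)/\delta .$$
Let $N\to\infty$ and then $\delta\to0$. By uniform continuity of $s$, we get $\tilde S\to s$ on $I$. Therefore
$$(\ell,G)\to(\varphi,r)\quad\text{uniformly on }I. \tag{12}$$

**Step 5: proof of (b).** Since $f_{-u}(-x)=f_u(x)$, the function $f$ is even and $0$ is a minimizer. By (9) and the affine piece of $\psi_u$ for the first inequality below, and by Condition 3 for the last,
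$$\frac1{2L}\|\nabla f_u(0)-\sigma u\|^2\le f_u(0)\le\psi_u(-\sigma u/L)+\frac{\sigma^2}{2L}\le o(1).$$
Hence $\min f\to0$ and $\sigma_*\to\sigma$, and (12) gives $(\Phi,G)\to(\varphi,r)$.

Conditions 2 and 3 force $\sigma>0$, since otherwise their sum would give $\gamma L\geq2$. Rescaling by $\lambda=\sigma/\sigma_*\to1$ then makes $\sigma_*=\sigma$ exactly.

If $r\equiv\sigma$, then $\psi_u-\sigma\langle u,\cdot\rangle$ is $\sigma N^{-1/2}$-Lipschitz. So $\|\nabla f_u-\sigma u\|=o(1)$ everywhere, which proves the last claim of (b).

**Step 6: proof of (a).** By (12) and Proposition 3.2, we may fix $N$, and then $T$, so that $\big(\frac1T\sum_{t<T}\mathbb Ef(x_t),\,G_T\big)$ is as close to $(\varphi,r)$ on $I$ as we wish. We add one coordinate to obtain the right minimum and solution variance. For $\delta\in(0,1)$, let $f_u^\delta$ be the Moreau envelope on $\mathbb R^{d+1}$, with the same parameter, of
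$$\psi_u^\delta(x,z)=\max\Big\{\sigma\langle u,x\rangle+\frac{\sigma^2}{2L},\ \chi_u(x)+\delta z\Big\}.$$
For $z$ sufficiently negative, every $\psi_u^\delta$ equals its affine piece near $(-\sigma u/L,z)$. Then $f_u^\delta(0,z)=0$ and $\nabla f_u^\delta(0,z)=(\sigma u,0)$. The new problem is therefore minimized at $(0,z)$, with minimum $0$ and $\sigma_*=\sigma$.

As $\delta\to0$, the functions $\psi^\delta_u$ are uniformly Lipschitz and converge locally uniformly to $\psi_u$, so $f_u^\delta(x,z)\to f_u(x)$. For differentiable convex functions with a differentiable pointwise limit, values and gradients converge uniformly on compact sets (Rockafellar, 1970, Theorems 10.8 and 25.7). The first $T$ iterates from $(0,0)$ thus converge to $(x_t,0)$, uniformly in $\gamma\in I$ and in the indices. Taking $\delta$ small proves (a). □

## B Proofs of the Sharpness Results

### B.1 Proof of Theorem 4.1

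Take $K=1$ and $m_\gamma=(1-a_\gamma,a_\gamma)$, where the $C^1$ function $a$ is defined near $\gamma_0$ by
$$a_{\gamma_0}=\tfrac12,\qquad\tfrac\gamma2\,(rr'+r^2a')=s'. \tag{13}$$
Then $\theta(m_\gamma,m_\eta)=\frac12(1+a_\gamma-a_\eta)$. Condition 1 reads $H(\gamma,\eta)\le H(\eta,\eta)$, where
$$H(\gamma,\eta)=\frac\eta2r_\gamma r_\eta(1+a_\gamma-a_\eta)+\frac{(r_\gamma-r_\eta)^2}{2L}-s_\gamma .$$
We compute
$$\partial_\gamma H=\frac\eta2r_\eta\big[r'_\gamma(1+a_\gamma-a_\eta)+r_\gamma a'_\gamma\big]+\frac{(r_\gamma-r_\eta)r'_\gamma}L-s'_\gamma,$$
which vanishes for $\eta=\gamma$ by (13). Its derivative in $\eta$ is continuous, and on the diagonal it equals
$$\frac12(r+\gamma r')(r'+ra')-\frac\gamma2rr'a'-\frac{(r')^2}L=\frac{s'}\gamma-\frac{2-\gamma L}{2L}(r')^2 .$$
This is positive at $\gamma_0$. On a small interval $J$ around $\gamma_0$, we therefore have $a\in(0,1)$, and $\partial_\gamma H$ has the sign of $\eta-\gamma$ on $J\times J$. This proves Condition 1. After shrinking $J$, Condition 2 holds by continuity, and so does Condition 3 under the additional hypothesis. Theorem A.1 concludes. □

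### B.2 Proof of Theorem 4.3

Take $\sigma=0$ and $K=0$, so that $\theta=\frac12$. Let $r_\gamma=\sqrt{2L}/(2-\gamma L)$ and $\varphi_\gamma=r_\gamma^2/(2L)$. Condition 2 holds with equality. So does Condition 1, because
$$\varphi_\eta+s_\gamma-\frac\eta2r_\gamma r_\eta-\frac{(r_\gamma-r_\eta)^2}{2L}=\frac{r_\gamma}{2L}\big[(2-\eta L)r_\eta-(2-\gamma L)r_\gamma\big]=0 .$$
Apply Theorem A.1(a) on a slightly larger interval. □

### B.3 Proof of Theorem 3.4

**Statement 1 implies Statement 2.** Adding the two bounds in (7) gives $|G-\sigma|\le\sqrt{\gamma L/2}\,G$. As $L\to0$, we thus have $G\to\sigma$, uniformly over $(0,b]$ and over all problems. By Theorem 3.3, $\gamma\sigma^2/2-\varphi$ is then a uniform limit of nonnegative nondecreasing functions on $(0,b]$. Also $\varphi\ge0$, since $\Phi\geq0$. Continuity at $0$ completes Statement 2.

**Statement 2 implies Statement 1.** By rescaling, assume $\sigma=1$. Let $\zeta(\gamma)=\gamma-2\varphi(\gamma)$, which is nondecreasing with $0\le\zeta(\gamma)\le\gamma$. Take $K$ large, so that $\delta=b/K$ satisfies $b+\delta<2/L$. Let $\gamma_k=k\delta$. For $0\le k\le K$, let $J_k$ be the closed middle third of $[\gamma_k,\gamma_{k+1}]$, and let $\bar\gamma_k$ be its midpoint.

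Call $(z_0,\dots,z_K)$ a *staircase* if $z_0=0$ and $z_k\in\{z_{k-1},\gamma_k\}$ for $k\geq1$. We first realize staircases and then mix them. This is a discrete form of the extreme-point decomposition of monotone function intervals (Yang and Zentefis, 2024).

*Staircases.* On $J_k$, prescribe $r_\gamma=1$ and $s_\gamma=z_k/2$, so that the target floor is $(\gamma-z_k)/2\ge0$. Conditions 2 and 3 hold. On $J_k$, let $m_\gamma=m^k$ be the Dirac mass at $0$ if $z_k=0$. Otherwise, let $m^k$ give mass $(z_j-z_{j-1})/z_k$ to each $j\in\{1,\dots,k\}$.

Put $\omega_{kl}=2\theta(m^k,m^l)-1$, so that $\omega_{kl}=-\omega_{lk}$. For $\gamma\in J_k$ and $\eta\in J_l$, Condition 1 reads
$$z_k-z_l\ge\eta\,\omega_{kl}.$$
There are three cases.

- If $z_k=z_l$, then $m^k=m^l$ and both sides vanish.
- If $z_k>z_l$, then $m^k=\frac{z_l}{z_k}m^l+(1-\frac{z_l}{z_k})m'$, where $m'$ is supported above $l$. Hence $\omega_{kl}=(z_k-z_l)/z_k$, and the inequality follows from $\eta\le\gamma_{l+1}\le z_k$.
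- If $z_k<z_l$, then $\omega_{kl}=(z_k-z_l)/z_l<0$, and the inequality follows from $\eta\ge\gamma_l\geq z_l$.

For any $\varepsilon'>0$, Theorem A.1(b) now gives a problem with $\sigma_*=1$, with $|G^2-1|\le\varepsilon'$ on $(0,2/L)$, and with $|2S(\bar\gamma_k)-z_k|\le\varepsilon'$ for all $k$.

*Mixing.* Since $\zeta(\gamma_{k-1})\le\zeta(\gamma_k)\le\gamma_k$, there are $q_k\in[0,1]$ with
$$\zeta(\gamma_k)=(1-q_k)\zeta(\gamma_{k-1})+q_k\gamma_k .$$
Draw a staircase by choosing $z_k=\gamma_k$ with probability $q_k$, independently for each $k$. By induction, $\mathbb Ez_k=\zeta(\gamma_k)$.

For each staircase of probability $p>0$, rescale its problem by $\lambda=\sqrt p$. Form the direct sum of these finitely many problems, with separate variables and the product index set. Assumption 3.1 is preserved, and $\sigma_*^2$, $G^2$, $\Phi$ and $S$ all add. The resulting problem satisfies
$$\sigma_*=1,\qquad|G^2-1|\le\varepsilon',\qquad|2S(\bar\gamma_k)-\zeta(\gamma_k)|\le\varepsilon'\quad(0\le k\le K).$$
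By Theorem 3.3, $S$ is nonnegative and nondecreasing. Since $\bar\gamma_K>b$, it follows that on $(0,b]$
$$|2S-\zeta|\le\varepsilon'+\sup_{|\alpha-\beta|\le2\delta}|\zeta(\alpha)-\zeta(\beta)|.$$
As $\Phi=\frac\gamma2G^2-S$, taking $K$ large and $\varepsilon'$ small gives $|\Phi-\varphi|\le\varepsilon$. □

## C Postponed Proof of Proposition 3.2

Assume $x_*=0$ and $\min f=0$, and let $\gamma$ range over a compact set $I\subset(0,2/L)$. Constants may depend on the problem and on $I$.

**Moments.** We use a drift argument in the style of Hajek (1982). Since $f$ is convex with a bounded set of minimizers, $f(x)\ge\alpha\|x\|-C$ for some $\alpha>0$. Put
$$\delta_i=\nabla f_i(x)-\nabla f_i(0),\qquad x_i^+=x-\gamma\nabla f_i(x),\qquad Z_i=\|x_i^+\|-\|x\| .$$
By (2), $\|\delta_i\|^2\le L\langle\delta_i,x\rangle$. Hence $\|x-\gamma\delta_i\|\le\|x\|$, and $Z_i\le B$ for some constant $B\geq0$.

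Choose $\varepsilon>0$ so that $a=\min_{\gamma\in I}\gamma(2-(1+\varepsilon)\gamma L)$ is positive. Young's inequality gives
$$\mathbb E_i\|x_i^+\|^2-\|x\|^2\le-a\langle\nabla f(x),x\rangle+C\le-a\alpha\|x\|+C'.$$
Since $2\|x\|Z_i\le\|x_i^+\|^2-\|x\|^2$, there are $\kappa,R>0$ such that $\mathbb E_iZ_i\le-\kappa$ whenever $\|x\|\ge R$.

For such $x$, let $M=n(B+\kappa)$ and $Z_i'=\max\{Z_i,-M\}$. We still have $\mathbb E_iZ_i'\le-\kappa$: either no value was truncated, or the mean is at most $B-M/n=-\kappa$. Take $\lambda=\kappa/(2M^2)$. The bound $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb E_ie^{\lambda Z_i}\le\mathbb E_ie^{\lambda Z_i'}\le1-\lambda\kappa/2$. Therefore
$$\mathbb Ee^{\lambda\|x_{t+1}\|}\le(1-\lambda\kappa/2)\,\mathbb Ee^{\lambda\|x_t\|}+e^{\lambda(R+B)},$$
and $\mathbb Ee^{\lambda\|x_t\|}$ is bounded uniformly in $t$ and $\gamma\in I$.

**Independence of the invariant law.** Let $\pi$ and $\pi'$ be invariant for the same $\gamma$, with finite second moments. Run two chains from these laws with common indices. The time averages of their joint laws have fixed marginals, so they are tight. Any cluster point is an invariant coupling, because the update is continuous.

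Start $(x_0,y_0)$ from such a coupling. Lemma 2.2 with $\eta=\gamma$ forces $g_0=h_0$ almost surely, so $x_1-y_1=x_0-y_0$. Applying (2) in both directions gives
$$\gamma\big(f_{i_0}(x_0)-f_{i_0}(y_0)\big)=\gamma\langle h_0,x_0-y_0\rangle=\langle y_0,x_0-y_0\rangle-\langle y_1,x_1-y_1\rangle .$$
The right-hand side has mean zero by stationarity. Thus $\pi$ and $\pi'$ give the same $\Phi$, and $g_0=h_0$ shows that they give the same $G$.

**Convergence.** Let $\gamma_k\to\gamma\in(0,2/L)$ and $T_k\to\infty$. Let $\nu_k$ be the average of the laws of the first $T_k$ iterates with step-size $\gamma_k$. By the moment bound, $(\nu_k)$ is tight, and continuous functions of quadratic growth are uniformly integrable along it.

The update is jointly continuous in $(x,\gamma)$, so every cluster point of $(\nu_k)$ is invariant for the step-size $\gamma$. It also has finite second moment. This proves existence, and shows that $\Delta_{T_k}(\gamma_k)\to\Phi(\gamma)$ and $G_{T_k}(\gamma_k)\to G(\gamma)$. Since the sequences were arbitrary, the limits are continuous and the convergence is locally uniform. □

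## References

Bach, F. and Moulines, E. (2011). Non-Asymptotic Analysis of Stochastic Approximation Algorithms for Machine Learning. In *Advances in Neural Information Processing Systems*, volume 24.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W., and Candès, E. J. (2015). SLOPE: Adaptive Variable Selection via Convex Optimization. *The Annals of Applied Statistics*, 9(3).

Brezis, H. and Ekeland, I. (1976). Un principe variationnel associé à certaines équations paraboliques. *Comptes Rendus de l'Académie des Sciences de Paris*, 282.

Cortild, D. (2025). *New Tight Bounds for SGD without Variance Assumption: A Computer-Aided Lyapunov Analysis*. Master's thesis, University of Groningen.

Cortild, D., Ketels, L., Peypouquet, J., and Garrigos, G. (2026). Bias-Optimal Bounds for Stochastic Gradient Descent. arXiv:2505.17965.

Dieuleveut, A., Durmus, A., and Bach, F. (2020). Bridging the Gap between Constant Step Size Stochastic Gradient Descent and Markov Chains. *The Annals of Statistics*, 48(3).

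Grimmer, B. and Shen, Q. (2026). Exact Theory and Optimal Stepsizes for Stochastic Gradient Descent in Smooth Convex Minimization. arXiv:2610.42048.

Hajek, B. (1982). Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications. *Advances in Applied Probability*, 14(3).

Hardt, M., Recht, B., and Singer, Y. (2016). Train Faster, Generalize Better: Stability of Stochastic Gradient Descent. In *Proceedings of the 33rd International Conference on Machine Learning*.

Hermer, N., Luke, D. R., and Sturm, A. (2023). Nonexpansive Markov Operators and Random Function Iterations for Stochastic Fixed Point Problems. *Journal of Convex Analysis*, 30(4).

Kobayashi, Y. (1975). Difference Approximation of Cauchy Problems for Quasi-Dissipative Operators and Generation of Nonlinear Semigroups. *Journal of the Mathematical Society of Japan*, 27(4).

Koolen, W. M., van Erven, T., and Grünwald, P. (2014). Learning the Learning Rate for Prediction with Expert Advice. In *Advances in Neural Information Processing Systems*, volume 27.

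Mandt, S., Hoffman, M. D., and Blei, D. M. (2017). Stochastic Gradient Descent as Approximate Bayesian Inference. *Journal of Machine Learning Research*, 18(134).

Minty, G. J. (1962). Monotone (Nonlinear) Operators in Hilbert Space. *Duke Mathematical Journal*, 29(3).

Robbins, H. and Monro, S. (1951). A Stochastic Approximation Method. *The Annals of Mathematical Statistics*, 22(3).

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Schaipp, F., Gower, R. M., and Taylor, A. (2026). Step-Size Stability in Stochastic Optimization: A Theoretical Perspective. arXiv:2602.09842.

Schliserman, M. and Koren, T. (2026). Near-Optimal Last-Iterate Convergence of SGD in the Smooth Interpolation Regime. arXiv:2610.25469.

Streeter, M. and McMahan, H. B. (2012). No-Regret Algorithms for Unconstrained Online Convex Optimization. In *Advances in Neural Information Processing Systems*, volume 25.

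Taylor, A. B., Hendrickx, J. M., and Glineur, F. (2017). Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods. *Mathematical Programming*, 161(1).

Yang, K. H. and Zentefis, A. K. (2024). Monotone Function Intervals: Theory and Applications. *American Economic Review*, 114(8).
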